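# Lower Bounds on Move Evaluation for the Departure Time and Speed Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly the Departure Time and Speed Optimization Problem (DSOP), with one initial congestion period, can be re-solved when a route changes. Suppose that the head and the tail of a route with $n$ customers have been preprocessed separately, with unlimited resources. We prove that estimating the optimal cost to relative error $\varepsilon$ requires reading $\Omega(\min\{n,\varepsilon^{-1/3}\})$ bits in the worst case, already for integer data bounded by $O(\varepsilon^{-2})$. In this model the exponent $1/3$ is optimal, and polylogarithmically many bits suffice without congestion. Under the online matrix-vector conjecture, we also show that maintaining the cost of one route to relative error $n^{-4}$ under insertions and deletions takes $n^{1/2-o(1)}$ amortized time per operation, even after polynomial preprocessing. The results hold for both driver wage policies, provided that wages are positive and the congestion speed is below the speed that minimizes emissions.

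**Keywords:** Speed optimization, traffic congestion, move evaluation, lower bounds.

## 1 Introduction

Speed optimization on a fixed route is mainly used inside routing algorithms. Hvattum et al. (2013) analyzed an exact method for ships, and Kramer et al. (2015a) gave one for road vehicles with labor costs. Franceschetti et al. (2013) added an initial period of congestion and named the resulting problem the *Departure Time and Speed Optimization Problem* (DSOP). Franceschetti et al. (2016) reduced the DSOP to a shortest path problem with $O(n)$ nodes and proposed their method as a subroutine for vehicle routing.

A local search calls such a subroutine on many routes assembled from pieces of the current ones. The usual practice, surveyed by Vidal et al. (2015), is to store information on each piece and to price a move from that information. This takes constant time for route duration with time windows (Savelsbergh 1992) and logarithmic time for convex piecewise linear penalties (Ibaraki et al. 2008). Kramer et al. (2015b) obtain constant time in pollution-routing by holding the speeds fixed during the search. For time-dependent travel times without speed decisions, Visser and Spliet (2020), Blauth et al. (2024) and Rascoussier et al. (2026) store piecewise linear functions in trees. All of these are upper bounds. We know of no lower bound that excludes a comparable speed-up for the DSOP.

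In this paper we prove such bounds in the model of Franceschetti et al. (2016). We construct the head of a route from a vector $\alpha$ and its tail from a vector $\beta$, so that the optimal cost is an affine function of $\min_k(\alpha_k+\beta_k)$. For polynomially bounded data and relative error $n^{-4}$, it follows that a deterministic method which preprocesses the two pieces separately must read $\Omega(n\log n)$ bits. Up to a constant factor, this is the length of the whole instance. Without congestion, $O(\log^2 n)$ bits are enough. We also determine how the bound depends on the accuracy, and we give a conditional bound for inserting a customer when the whole route is preprocessed together.

The tools that turn our construction into lower bounds are standard (Kushilevitz and Nisan 1997, Henzinger et al. 2015). Encoding a set by points near a convex curve is also a familiar device; see for instance Feigenbaum et al. (2005). Our contributions are the realization of such an encoding in a model whose traffic has a single breakpoint, and the matching upper bound.

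The model is set out in §2 and the construction in §3. We state the bounds in §4, work through an example in §5, and conclude in §6. The proofs are collected in the Appendix.

## 2 Model

A vehicle follows the route $(0,1,\dots,n+1)$, where $0$ and $n+1$ stand for the depot. The arc from $i$ to $i+1$ has length $d_i>0$. Location $i\le n$ needs $h_i\ge0$ time units of service. Service at customer $i$ has to begin in $[l_i,u_i]$, where $0\le l_i\le u_i\le\infty$.

Time starts at $0$. Until time $a$, a moving vehicle has speed $v_{con}$. Afterwards it uses one speed per arc, chosen in $[v^{min},v^{max}]$. It may wait at any location, before or after service, but not on an arc.

### 2.1 Objective function

We work with the *pace* $s=1/v$. Driving one unit of distance at pace $s$ has emissions cost $A+f(s)$, where
$$f(s)=Bs+C/s^2 .$$
The driver earns $D$ per time unit until the return to the depot. Pay starts at time $0$ under the *early policy*, and when service at the depot begins under the *late policy*. We write $\mathrm{OPT}$ for the minimum total cost.

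### 2.2 Important pace values

The emissions cost per unit of distance is smallest at $\underline v=(B/2C)^{1/3}$. With labor included, it is smallest at $\overline v=((B+D)/2C)^{1/3}$. Throughout the paper, $A\ge0$ and $B,C,D,v_{con},v^{min},v^{max}>0$ are fixed rationals with
$$v^{min}\le\underline v<\overline v\le v^{max},\qquad v_{con}<\underline v. \tag{1}$$
The first condition is that of Franceschetti et al. (2016) with $D>0$. The second holds in their example, where $v_{con}=10$ km/h and $\underline v\approx55$ km/h. All constants, including those in asymptotic notation, depend only on these seven parameters.

Let $s^{min}=1/v^{max}$, $\bar s=1/\overline v$, $s^*=1/\underline v$ and $c=f(1/v_{con})$. Define
$$g(s)=c-f(s),\qquad \lambda(s)=-f'(s),\qquad \kappa(s)=g(s)-s\lambda(s)=c-3C/s^2 .$$
By (1), $\kappa(s^*)=g(s^*)>0$. We can therefore fix an interval $I=[\sigma,\sigma']\subset(s^{min},s^*)$, with rational endpoints $\sigma<\sigma'$, on which $\kappa>0$. On $I$, the functions $g,\lambda,\kappa$ and $f''$ lie between positive constants. Moreover, $g$ and $\kappa$ increase and $\lambda$ decreases. Every pace in $I$ is allowed after time $a$.

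### 2.3 Evaluation schemes

Cut a route at a customer $j$, called the *junction*. The *head* consists of the data of locations $0,\dots,j-1$ and of the arcs leaving them. The *tail* consists of the remaining data. Exchanging the tails of two routes is the 2-opt* move.

Fix a wage policy, integers $n$, $M$ and $0\le a\le M$, and an accuracy $0<\varepsilon\le1/2$. Consider routes with at most $n$ customers whose finite data are integers at most $M$. An *evaluation scheme* assigns a table of bits to every head and to every tail. Given the two tables of a feasible route, it reads bits adaptively and returns a number within $\varepsilon\,\mathrm{OPT}$ of $\mathrm{OPT}$. We count the bits read in the worst case. Table sizes and computing times are unrestricted. In a *randomized* scheme, the tables and the reader share a random string, and each answer must be correct with probability at least $2/3$.

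Such a scheme is equivalent to a communication protocol between an owner of the head and an owner of the tail, whose transcript determines the answer. A bit is read by having its owner send it. Conversely, a table can list its owner's next bit for every partial transcript.

## 3 Structural Results

A vehicle that drives further in congestion before waiting burns more fuel. It also completes more service before time $a$, and so it can drive more slowly later. Each customer of the head is thus a candidate place to wait, as in the network of Franceschetti et al. (2016). We give each candidate its own pace and make all candidates tie. We then let the head and the tail perturb the cost of each candidate separately.

### 3.1 A family of routes

Let $m\ge2$ and $\delta>0$ satisfy $m\delta\le\sigma'-\sigma$. For $1\le k\le m+1$, put
$$y_k=(k-1)\delta,\qquad s_k=\sigma+y_k .$$
Half-integer indices are allowed, and $f_k,g_k,\lambda_k,\kappa_k$ denote values at $s_k$. Positions are measured along the route, with the junction at $0$.

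**Tails.** Choose $\tau>0$ and $e_1,\dots,e_m\in(0,\delta)$. Define a nondecreasing step function $p$ on $[0,y_{m+1}]$ as follows. Within the cell $[y_k,y_{k+1}]$, it equals $s_{k+1/2}$ on the central subinterval of length $e_k$. It equals $s_k$ to the left of that subinterval and $s_{k+1}$ to the right. Let
$$T(y)=\tau+\int_0^y p,\qquad T_k=T(y_k)=\tau+\sigma y_k+\tfrac12y_k^2,\qquad E_k=\int_{y_k}^{y_{m+1}}f(p(y))\,dy .$$
The times $T_k$ do not depend on $e_1,\dots,e_m$, but the costs $E_k$ do.

The tail has $2m+2$ customers, placed at $0$, at the jumps of $p$, and at $y_{m+1}$. Their service times are zero. The customer at $y$ has window $[0,a+T(y)]$, except that the last one must be served exactly at $a+T_{m+1}$. The return arc has length $\ell$.

**Heads.** A *plain head* is given by a number $x_0$ and points $(x_1,S_1),\dots,(x_N,S_N)$ such that
$$x_0>x_1>\dots>x_N>0,\qquad S_1\ge\dots\ge S_N=0,\qquad a\ge x_0/v_{con}+S_1 .$$
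Location $i$ is at position $-x_i$. We set $h_0=h_1=0$ and $h_i=S_{i-1}-S_i$ for $i\ge2$, so $S_i$ is the service that remains after customer $i$. The only time constraint is $u_1=(x_0-x_1)/v_{con}$. It forces departure at time $0$, and so the two wage policies coincide.

For $k=1,\dots,m$, define the affine functions
$$\Lambda_k(x,S)=S+s_k(x+y_k)-T_k,$$
$$\Phi_k(x,S)=\theta_0-cx+f_k\,(x+y_k)+E_k+\lambda_k\Lambda_k(x,S),$$
where
$$\theta_0=(A+c)x_0+Ay_{m+1}+D(a+T_{m+1})+\ell\,(A+f(\bar s)+D\bar s).$$
The gradient of $\Phi_k$ is $(-\kappa_k,\lambda_k)$.

**Lemma 1.** *Consider a plain head followed by a tail of the above form.*

*(i) Every feasible schedule costs at least $\min_i\max_k\Phi_k(x_i,S_i)$.*

*(ii) If $\Lambda_k(x_i,S_i)=0$, then some feasible schedule costs exactly $\Phi_k(x_i,S_i)$.*

The condition in (ii) says that a vehicle leaving customer $i$ at time $a$ with pace $s_k$ passes $y_k$ at time $a+T_k$. Part (i) covers all schedules, including those that are on an arc when congestion ends.

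### 3.2 Encoding two vectors

Let $\rho=\gamma\delta^3$, where $\gamma$ is a small constant. Take $\alpha,\beta\in[-2,2]^m$ and put $\beta_{m+1}=0$. Define
$$\Delta_k=\tfrac12(f_k+f_{k+1})-f_{k+1/2},\qquad W_k=\frac\delta4\sum_{i=k}^m\bigl(f_i+2f_{i+1/2}+f_{i+1}\bigr).$$
We encode $\beta$ in the tail by setting
$$e_k=\frac\delta2-\frac{\rho(\beta_k-\beta_{k+1})}{\Delta_k}. \tag{2}$$
We encode $\alpha$ in the points $P_k=(x_k,S_k)$ given by
$$r_k=\frac{4c+cy_k+W_k-W_1-\rho\alpha_k}{g_k},\qquad x_k=r_k-y_k,\qquad S_k=T_k-s_kr_k. \tag{3}$$

**Lemma 2.** *There are constants $\gamma,\omega_0\in(0,1]$ such that the following holds whenever $m\delta\le\omega_0$.*

*(i) $0<e_k<\delta$ and $E_k=W_k+\rho\beta_k$.*

*(ii) $2\le x_k\le r_k=O(1)$. For $k<m$, both coordinates of $P_k-P_{k+1}$ are positive, and*
$$P_k-P_{k+1}=\frac{\delta r_k}{g_k}(\lambda_k,\kappa_k)+O(\delta^2).$$

*(iii) $\Lambda_k(P_k)=0$ and $\Phi_k(P_k)=\theta+\rho(\alpha_k+\beta_k)$, where $\theta=\theta_0+W_1-4c$.*

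By (ii), there is an integer constant $Z$ that always exceeds $x_1+2$ and $S_1-S_m+2$. We set
$$x_0=Z,\qquad \ell=Z+m\delta,\qquad a=\frac{Z+1}{v_{con}}+Z,\qquad \tau=s_mr_m-\sigma y_m-\tfrac12y_m^2. \tag{4}$$
Then $\tau\ge s_mx_m>0$ and $S_m=0$, so $P_1,\dots,P_m$ form a plain head. All finite data are $O(1)$, and all locations lie on a line. The number $\tau$ depends on $\alpha$ only through $\alpha_m$, which we keep fixed.

**Proposition 1.** *Fix $m\ge2$, $0<\delta\le\omega_0/m$ and the value of $\alpha_m$. The head defined by (2)–(4) depends only on $\alpha$, and the tail only on $\beta$. The route is feasible, and under both wage policies*
$$\mathrm{OPT}=\theta+\gamma\delta^3\min_{1\le k\le m}(\alpha_k+\beta_k),$$
*where $\theta=O(1)$ is the same for all these routes.*

Multiplying all distances and times by a common factor multiplies all costs by that factor. This allows us to pass to integer data.

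**Lemma 3.** *Let $\delta\le\omega_0/m$ be a power of two and let $0<\eta\le1$. Any $\alpha,\beta\in[0,1]^m$ can be changed by at most $\eta$ per coordinate so that, after scaling by a factor depending only on $\delta$ and $\eta$, the finite data and $a$ are integers bounded by $O(\eta^{-2}\delta^{-6})$. The new $\beta$ depends only on the old $\beta$, and the new $\alpha_k$ only on $k$ and the old $\alpha_k$.*

## 4 Bounds on Move Evaluation

All results in this section assume (1) and hold under either wage policy.

### 4.1 Joining a head and a tail

**Proposition 2.** *There is a constant $K_0$ such that the following holds for all sufficiently large $n$, all sufficiently small $\varepsilon$, and all $M\ge K_0\varepsilon^{-2}$.*

*(i) For some $a$, every randomized evaluation scheme reads $\Omega(\min\{n,\varepsilon^{-1/3}\})$ bits.*

*(ii) If $\varepsilon\le n^{-4}$, then for some $a$, every deterministic evaluation scheme reads $\Omega(n\log(1/\varepsilon))$ bits.*

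For $M=\Theta(\varepsilon^{-2})$, the bound in (ii) is $\Omega(n\log M)$. Separate preprocessing then saves at most a constant factor over reading the route itself. The next result shows that the exponent in (i) is exact, and that congestion causes the difficulty.

**Proposition 3.** *(i) For every $a\le M$, some deterministic evaluation scheme reads $O(\varepsilon^{-1/3}+\log(nM))$ bits.*

*(ii) For $a=0$, some deterministic evaluation scheme reads $O(\log^2(nM/\varepsilon))$ bits.*

The worst-case number of bits is therefore $\Theta(\varepsilon^{-1/3})$ whenever $n\ge\varepsilon^{-1/3}$, $M\ge K_0\varepsilon^{-2}$ and $\log(nM)=O(\varepsilon^{-1/3})$. Proposition 3 bounds only the bits read, and makes no claim about table sizes or computing times.

The exponent has a simple interpretation. A cell of the tail has length $\delta$, and its paces differ by $\delta$. Redistributing a fixed travel time within the cell changes the cost only to second order in the pace, that is, by about $\delta\cdot\delta^2$. Hence about $\varepsilon^{-1/3}$ cells can each influence the answer.

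### 4.2 Inserting a customer

Proposition 2 does not apply to a data structure that sees the whole route. Consider a structure that preprocesses a route and then supports three operations: insert a customer, delete a customer, and report the optimal cost. Each update specifies the lengths of the arcs it creates. Amortized times refer to sequences of at least $n$ operations.

In the *online matrix-vector* (OMv) problem, a Boolean $q\times q$ matrix is given. Then $q$ Boolean vectors arrive, and each Boolean product must be output before the next vector is seen. The OMv conjecture states that, for every $\zeta>0$, no algorithm with error probability at most $1/3$ does this in time $O(q^{3-\zeta})$. It implies the same statement when polynomial preprocessing of the matrix is free (Henzinger et al. 2015, Theorem 2.2). To our knowledge the conjecture remains open after the recent algorithms for 3SUM and all-pairs shortest paths (Alman and Vassilevska Williams 2026); see Abboud et al. (2026).

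**Proposition 4.** *Assume the OMv conjecture and let $\zeta>0$. No data structure for routes with at most $n$ customers has polynomial preprocessing time, takes amortized time $O(n^{1/2-\zeta})$ per operation, and reports $\mathrm{OPT}$ to relative error $n^{-4}$. This holds even for integer data bounded by $O(n^6)$, and even if each report may fail with probability $1/3$.*

In the proof, the head stores all rows of a matrix. The detour and the service time of a single inserted customer select the row that competes for the optimum.

## 5 Numerical illustration

We illustrate Lemma 1 with parameters chosen for easy arithmetic. Let $A=0$, $B=60$, $C=900$, $D=165$, $v_{con}=1/60$, $v^{min}=1/4$, $v^{max}=2$ and $a=400$. Then $c=3600.25$, and we may take $I=[1,3]$, $m=2$ and $\delta=1$. At the paces $1,1.5,2,2.5,3$, the function $f$ equals $960,490,345,294,280$.

Take the plain head with $x_0=6$ and points $(5,3.5)$ and $(4,0)$. Let $\tau=8.5$ and $e_2=0.5$. Since $\Lambda_1(5,3.5)=\Lambda_2(4,0)=0$, one of two schedules is optimal. The first waits at customer 1 and leaves at pace 1. The second waits at customer 2 and leaves at pace 2. They have the same labor cost and the same return trip.

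| $e_1$ | $(y,T(y))$ at the two jumps in the first cell | Wait at customer 1 | Wait at customer 2 |
|---|---|---|---|
| 0.5 | (0.25, 8.75), (0.75, 9.5) | 9274.75 | **9228.75** |
| 0.9 | (0.05, 8.55), (0.95, 9.9) | **9209.75** | 9228.75 |

Table 1: Emissions cost up to the last customer.

The two tails have the same length, the same latest feasible arrival time at the junction, and the same final service time. Yet changing $e_1$ alters the cost of one candidate only, and so it moves the optimal waiting place.

## 6 Conclusions

One initial congestion period is enough to rule out constant-time or logarithmic-time evaluation of DSOP routes at high accuracy from separately preprocessed pieces. In the range of parameters given in §4.1, the information needed for relative error $\varepsilon$ is $\Theta(\varepsilon^{-1/3})$ bits. This quantity grows slowly, so the bounds leave room for fast approximate filters followed by an exact solution of the promising routes.

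Two questions remain open. We do not know whether the exponent $1/2$ in Proposition 4 can be attained. Our bounds also do not exclude savings from evaluating a whole neighborhood in one batch.

## A The cost of a tail in free flow

In this section there is no congestion, and the vehicle must return by a time $\widehat H\ge M$. Consider a feasible tail of total length $L$. For a vehicle that reaches location $i$ at time $t\in\mathbb R$, let $J_i(t)$ be the minimum of the remaining emissions cost plus $D$ times the return time. We set $J_{n+1}(t)=D\max\{t,0\}$ for $t\le\widehat H$, and $J_{n+1}(t)=\infty$ otherwise.

The constraints are linear in the service start times and the paces, and the objective is convex. Thus $J_i$ is convex and nondecreasing. It is finite exactly on $(-\infty,U_i]$, where
$$U_{n+1}=\widehat H,\qquad U_i=\min\{u_i,\ U_{i+1}-h_i-d_is^{min}\}\ge l_i .$$

For $s\in[s^{min},s^*]$, let $b_{n+1}(s)=\widehat H$ if $s\le\bar s$, and $b_{n+1}(s)=0$ otherwise. Define
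$$b_i(s)=\operatorname{median}\{l_i,\ u_i,\ b_{i+1}(s)-h_i-d_is\}.$$
Clipping recursions of this kind are common in dynamic programming on chains; see for example Kolmogorov et al. (2016).

**Lemma 4.** *(i) The number $\lambda(s)$ is a subgradient of $J_i$ at $b_i(s)$, and $b_i(s^{min})=U_i$.*

*(ii) On each of $[s^{min},\bar s]$ and $(\bar s,s^*]$, the function $b_i$ is continuous and piecewise linear. Its slope lies in $[-L,0]$ and has total variation at most $2L$.*

Part (ii) gives the convex conjugate of $J_i$ one more order of smoothness than convexity alone would. This is the source of the exponent $1/3$ in Proposition 3.

## B Proofs

### B.1 Lemma 1

*Proof of part (ii).* The vehicle leaves at time $0$, serves customers $1,\dots,i$, and waits until $a$. It then drives at pace
$$p_k(y)=\begin{cases}s_k,& y\le y_k,\\ p(y),&y>y_k,\end{cases}$$
stopping only for service, and returns at pace $\bar s$. The pace changes only at customers.

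Since $\Lambda_k(x_i,S_i)=0$, the vehicle passes every $y\ge y_k$ at time $a+T(y)$. It passes $y\in[0,y_k]$ at time $a+T_k-s_k(y_k-y)$. This is at most $a+T(y)$, because $p\le s_k$ on $[0,y_k]$. The schedule is therefore feasible, and its cost is $\Phi_k(x_i,S_i)$.

*Proof of part (i).* Take any feasible schedule. Let $i$ be the last head customer reached by time $a$; it exists because $u_1\le a$. Let $z$ be the position at time $a$. Define $\tilde p(y)=0$ on $[-x_i,z]$, and let $\tilde p(y)$ be the actual pace on $(z,y_{m+1}]$.

Every tail customer, at position $y$, satisfies
$$S_i+\int_{-x_i}^y\tilde p\le T(y).$$
If $y>z$, this follows from its deadline, since the service $S_i$ takes place after time $a$. If $y\le z$, then $i=N$ and the left side is zero.

Fix any $k$. For $y\ge y_k$ we have $\int_{-x_i}^yp_k=T(y)-S_i+\Lambda_k(x_i,S_i)$. Hence, at every tail customer with $y\ge y_k$,
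$$\int_{-x_i}^y(p_k-\tilde p)\ge\Lambda_k(x_i,S_i). \tag{5}$$

On $[-x_i,y_{m+1}]$, the emissions cost per unit of distance is at least
$$A+f(p_k)+\lambda(p_k)(p_k-\tilde p). \tag{6}$$
Beyond $z$, this is the tangent inequality for the convex function $f$. Before $z$, the cost is $A+c$ and $\tilde p=0$, so the claim is $\kappa(p_k)\ge0$.

The step function $\lambda(p_k(y))$ is positive and nonincreasing, and it jumps only at tail customers beyond $y_k$. It is therefore a nonnegative combination of indicators of intervals $[-x_i,y]$ to which (5) applies, with weights summing to $\lambda_k$. So the last term of (6) integrates to at least $\lambda_k\Lambda_k(x_i,S_i)$. The term $f(p_k)$ integrates to $f_k(x_i+y_k)+E_k$.

The drive to customer $i$ has emissions cost $(A+c)(x_0-x_i)$. Labor until the last service costs $D(a+T_{m+1})$. The return costs at least $\ell(A+f(\bar s)+D\bar s)$. The total is at least $\Phi_k(x_i,S_i)$, and $k$ was arbitrary. □

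### B.2 Lemma 2

*Proof.* Take $\gamma\le\min\{1,\ c/2,\ \min_If''/128\}$ and $\omega_0\le\min\{1,\sigma'-\sigma\}$.

(i) We have $\Delta_k\ge\delta^2\min_If''/8$, so (2) gives $|e_k-\delta/2|\le\delta/4$. The integral of $f(p)$ over cell $k$ is
$$\tfrac\delta2(f_k+f_{k+1})-e_k\Delta_k=\tfrac\delta4(f_k+2f_{k+1/2}+f_{k+1})+\rho(\beta_k-\beta_{k+1}).$$
Summing over cells $k,\dots,m$ gives the formula for $E_k$.

(ii) Put $V_k=4c+cy_k+W_k-W_1$, so that $g_kr_k=V_k-\rho\alpha_k$. Then
$$V_{k+1}-V_k=\tfrac\delta4(g_k+2g_{k+1/2}+g_{k+1})\in[0,c\delta].$$
Thus $4c\le V_k\le5c$ and $3c\le g_kr_k\le6c$. Since $g_k\le c$ and $y_k\le1$, we get $3\le r_k=O(1)$ and $x_k\ge2$.

From $x_k-x_{k+1}=\delta+r_k-r_{k+1}$ we obtain
$$g_{k+1}(x_k-x_{k+1})=(g_{k+1}-g_k)r_k+\bigl[\delta g_{k+1}-(V_{k+1}-V_k)\bigr]+\rho(\alpha_{k+1}-\alpha_k).$$
Since $g'=\lambda$, the first term on the right is $\delta\lambda_kr_k+O(\delta^2)$. The other two are $O(\delta^2)$. This gives the first coordinate of $P_k-P_{k+1}$.

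For the second coordinate, use $T_{k+1}-T_k=\delta s_{k+1}-\delta^2/2$:
$$S_k-S_{k+1}=\delta r_k+\tfrac12\delta^2-s_{k+1}(x_k-x_{k+1})=\delta r_k\,\frac{g_k-s_k\lambda_k}{g_k}+O(\delta^2).$$
Both leading terms are at least a positive constant times $\delta$. Both coordinates are therefore positive once $\omega_0$ is small enough.

(iii) The definition of $S_k$ says that $\Lambda_k(P_k)=0$. By (i),
$$\Phi_k(P_k)=\theta_0+cy_k-g_kr_k+W_k+\rho\beta_k ,$$
and (3) gives the claim. □

### B.3 Proposition 1

*Proof.* Once $\alpha_m$ is fixed, so are all quantities in (4), and hence so is $\theta$. They are all $O(1)$. The tail is then determined by (2), and the head by (3).

By Lemmas 1(ii) and 2(iii), each value $\theta+\rho(\alpha_k+\beta_k)$ is the cost of a feasible schedule. By Lemma 1(i), no schedule costs less than $\min_i\Phi_i(P_i)$, which is the least of these values. □

### B.4 Lemma 3

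*Proof.* Round every $x_k$ and $e_k$ to a nearest multiple of $\xi$, where $\xi\le\delta$ is a power of two. By (3), this amounts to changing $\alpha_k$ by at most $c\xi/\rho$. By (2),
$$\beta_k=\frac1\rho\sum_{i\ge k}(\delta/2-e_i)\Delta_i ,$$
so $\beta_k$ changes by $O(m\delta^2\xi/\rho)=O(\xi/\rho)$. Some $\xi=\Theta(\eta\delta^3)$ makes all changes at most $\eta$.

The two customers inside cell $k$ have deadlines
$$a+T_k+s_k(\delta-e_k)/2\qquad\text{and}\qquad a+T_{k+1}-s_{k+1}(\delta-e_k)/2 .$$
These and all other finite data are polynomials of degree at most two in $\sigma,\delta,1/v_{con}$, the $x_k$ and the $e_k$, with coefficients in $\frac12\mathbb Z$. They thus have a common denominator $O(\xi^{-2})$ that depends only on $\xi$. We scale by this denominator. □

### B.5 Proposition 2

*Proof.* For a given $m$, let $\delta$ be the largest power of two with $m\delta\le\omega_0$. The routes of Proposition 1 have $3m+2$ customers, cost $O(1)$, and $\rho=\Theta(m^{-3})$. An estimate of relative error $\varepsilon$ therefore determines the minimum in Proposition 1 to within $\eta=K_1\varepsilon m^3$, for a constant $K_1$.

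In both cases below, $\eta\le1/7$. Apply Lemma 3 with this $\eta$ to vectors $\alpha,\beta\in[0,1]^m$ with $\alpha_m=\beta_m=1$. The data become integers bounded by $O(\eta^{-2}m^6)=O(\varepsilon^{-2})$, with a common value of $a$. A scheme thus yields a protocol that finds $\min_k(\alpha_k+\beta_k)$ to within $3\eta$, when one party knows $\alpha$ and the other knows $\beta$.

(i) Take the largest $m$ with $3m+2\le n$ and $\eta\le1/7$. Then $m=\Theta(\min\{n,\varepsilon^{-1/3}\})$. Given two subsets of $\{1,\dots,m-1\}$, let $\alpha$ be $0$ on the first and $1$ elsewhere. Define $\beta$ from the second in the same way. The minimum is $0$ if the sets meet and at least $1$ otherwise, and the protocol distinguishes these cases.

Deciding whether two subsets of an $(m-1)$-element set are disjoint, with shared randomness and error at most $1/3$, requires $\Omega(m)$ bits of communication (Kalyanasundaram and Schnitger 1992, Razborov 1992). This proves (i).

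(ii) Take $m=\lfloor(n-2)/3\rfloor$, so that $\eta\le K_1\varepsilon^{1/4}$. Let $\Gamma$ be the set of multiples of $7\eta$ in $[0,1]$. We omit the fixed last coordinate from the notation. For each $\alpha\in\Gamma^{m-1}$, the input $(\alpha,\mathbf 1-\alpha)$ has minimum $1$.

Suppose that two of these inputs, given by $\alpha\ne\alpha'$, produce the same transcript. We may assume that $\alpha_k\le\alpha'_k-7\eta$ for some $k$. The input $(\alpha,\mathbf 1-\alpha')$ then produces this transcript too, but its minimum is at most $1-7\eta$. No answer is within $3\eta$ of both minima.

There are thus at least $|\Gamma|^{m-1}$ transcripts. One of them has length at least $(m-1)\log_2|\Gamma|=\Omega(n\log(1/\varepsilon))$. □

### B.6 Lemma 4

*Proof.* We use backward induction. Both parts hold for $i=n+1$, since $\lambda$ is decreasing, $\lambda(\bar s)=D$ and $\lambda(s^*)=0$.

(i) A pace above $s^*$ is slower than $s^*$ and emits more, so it can be ignored. Hence $J_i(t)=Q(\max\{t,l_i\})$ for $t\le u_i$, where
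$$Q(t)=\min_{s'\in[s^{min},s^*]}\bigl\{d_i(A+f(s'))+J_{i+1}(t+h_i+d_is')\bigr\}$$
is convex and nondecreasing.

Let $t^\circ=b_{i+1}(s)-h_i-d_is$. Add the tangent inequality for $d_if$ at $s$ to the subgradient inequality for $J_{i+1}$ at $b_{i+1}(s)$. The terms in $s'-s$ cancel, and we get
$$Q(t)\ge d_i(A+f(s))+J_{i+1}(b_{i+1}(s))+\lambda(s)(t-t^\circ),$$
with equality at $t=t^\circ$. So $t^\circ$ minimizes the convex function $Q(t)-\lambda(s)t$. Its projection $b_i(s)$ minimizes this function on $[l_i,u_i]$, and the minimum is finite because the tail is feasible.

Since $\lambda(s)\ge0$ and $J_i$ is constant up to $l_i$, the point $b_i(s)$ also minimizes $J_i(t)-\lambda(s)t$ on $\mathbb R$. This is the subgradient claim. The identity $b_i(s^{min})=U_i$ follows from the recursion for $U_i$ and from $U_i\ge l_i$.

(ii) We show that on each of the two intervals, $-b_i'$ is a unimodal step function with values in $[0,d_i+\dots+d_n]$. By induction, $b_{i+1}(s)-h_i-d_is$ is continuous and decreasing, and its absolute slope $d_i-b_{i+1}'$ is unimodal. Projection on $[l_i,u_i]$ keeps this slope on a subinterval and replaces it by zero elsewhere. This preserves unimodality. Finally, a unimodal function with values in $[0,L]$ has total variation at most $2L$. □

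### B.7 Proposition 3

*Proof.* On a feasible route, the earliest schedule costs $O(nM)$. An optimal schedule therefore has paid duration $O(nM)$. Under the late policy, a schedule that starts after time $M$ can be shifted to start at $M$ at the same cost. We may thus impose a fixed integer return deadline $\widehat H=O(nM)$ without changing $\mathrm{OPT}$. All finite costs below are then $O(nM)$.

Let $F(t)$ be the least cost of the head when the vehicle must reach the junction by time $t$ and the driver is paid until $t$. Let $G(t)$ be the least cost from time $t$ on, for a vehicle at the junction that has not begun service there. Then
$$\mathrm{OPT}=\min_t\,\{F(t)+G(t)\}.$$
If $L\ge1$ is the length of the tail, then $\mathrm{OPT}\ge f(s^*)L$. It is therefore enough to achieve additive error $O(\varepsilon L)$ and then rescale $\varepsilon$ by a constant.

*Proof of part (i).* The parties minimize separately over $t\le a$ and $t\ge a$. The answer is the smaller of the two results.

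For $t\le a$, the head has fixed travel times, as in Savelsbergh (1992). Compute four numbers for the head at speed $v_{con}$: its emissions cost $F_0$, its earliest arrival time $t_1$ at the junction, its total driving and service time $t_2$, and its latest feasible start $t_3$. We take $t_1=\infty$ if the head is infeasible at this speed.

For $t<t_1$ with $t\le a$, we have $F(t)=\infty$. For $t_1\le t\le a$, we have $F(t)=F_0+Dt$ under the early policy, and $F(t)=F_0+D\max\{t_2,t-t_3\}$ under the late policy. The head's owner sends the four numbers in $O(\log(nM))$ bits. The tail's owner announces the minimum over $t\le a$ to within $\varepsilon$, or announces that it is infinite.

For $t\ge a$, we have $G(t)=J(t)-Dt$. Here $J$, $U$ and $b$ denote the objects of Appendix A at the junction. They are defined because a feasible tail stays feasible when congestion is removed. By Lemma 4(i), $\lambda(s^{min})$ is a subgradient of $J$ at $U$. So $J$ has a subgradient in $[0,\lambda(s^{min})]$ at every $t\le U$, and for these $t$,
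$$J(t)=\max_{s\in[s^{min},s^*]}\{\lambda(s)t-\Psi(s)\},\qquad\text{where }\ \Psi(s)=\max_{t'}\{\lambda(s)t'-J(t')\}. \tag{7}$$
It remains to send $U$, and to send $\Psi$ with uniform error $O(\varepsilon L)$.

By Lemma 4(i), $b(s)\in[0,\widehat H]$ is a subgradient of the conjugate of $J$ at $\lambda(s)$. Hence $\Psi$ is Lipschitz and $\Psi'=-bf''$ almost everywhere. On either interval of Lemma 4(ii), with right endpoint $e$, this gives
$$\Psi(s)=\Psi(e)+b(e)\bigl(\lambda(s)-\lambda(e)\bigr)+L\,R(s),\qquad R(s)=\int_s^e\frac{b(u)-b(e)}{L}\,f''(u)\,du .$$
By Lemma 4(ii), the functions $R,R',R''$ and the total variation of $R''$ are bounded by constants. By smoothing, $R$ is a uniform limit of functions from a fixed ball of the Sobolev space $W^{3,1}$.

We now use a theorem of Birman and Solomyak (1967): on a compact interval, a ball of $W^{3,1}$ can be covered by $2^{O(\varepsilon^{-1/3})}$ balls of radius $\varepsilon$ in the uniform norm. The parties fix such a cover in advance for each interval.

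The tail's owner sends $U$ and $L$ exactly. For each interval, it also sends $\Psi(e)$ and $b(e)$ to within $\varepsilon$, and the index of a center within $2\varepsilon$ of $R$. This takes $O(\varepsilon^{-1/3}+\log(nM))$ bits. By (7), the head's owner now knows $J$ to within $O(\varepsilon L)$ on its exact domain. It announces the minimum over $t\ge a$ to this accuracy.

*Proof of part (ii).* If $a=0$, both $F$ and $G$ are value functions of convex programs. So $\varphi=F+G$ is convex on the compact interval where it is finite. The parties exchange the endpoints of this interval and run $\nu=\Theta(\log(nM/\varepsilon))$ rounds of ternary search.

In each round, they announce their values at the two trisection points to within $\varepsilon/\nu$. They discard the outer third next to the point with the larger estimate. By convexity, this raises the minimum over the current interval by at most $4\varepsilon/\nu$.

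Let $t^*$ minimize $\varphi$ on the final interval. Apply convexity between $t^*$ and the farther end of the initial interval. This shows that some endpoint of the final interval has value at most $\varphi(t^*)+O(nM)(2/3)^\nu$. The parties evaluate both endpoints and return the smaller estimate. The error is $O(\varepsilon)$, and each round uses $O(\log(nM/\varepsilon))$ bits. □

### B.8 Proposition 4

*Proof.* Take a Boolean $q\times q$ matrix. Let $m=q+1$ and $\omega=m\delta$, where $\delta$ is chosen below. Let $\alpha^i$ be the complement of row $i$, and let $\beta$ be the complement of the current vector, each extended by a last coordinate $1$. Entry $i$ of the product is $1$ exactly when $\min_k(\alpha^i_k+\beta_k)=0$. Otherwise this minimum is at least $1$.

Round these vectors by Lemma 3 with $\eta=1/7$. Let $P^i_1,\dots,P^i_m$ be the points (3) for $\alpha^i$. The last point $P_m$ is the same for all rows.

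*Shifted rows are expensive.* Let $s^\circ=(s_1+s_m)/2$ and let $K$ be a large constant. Let $w=(X,H)$ be the vector $K\omega\,(\lambda(s^\circ),\kappa(s^\circ))$, rounded to the grid $\xi\mathbb Z^2$ of §B.4. We claim that for every nonzero integer $\nu$ and all $i,k$,
$$\max\{\Phi_1,\Phi_m\}\bigl(P^i_k+\nu w\bigr)\ge\theta+4\rho. \tag{8}$$

Let $l\in\{1,m\}$. By Lemma 2(ii),
$$\Phi_l(P^i_k)-\Phi_l(P^i_{k+1})=\frac{\delta r_k}{g_k}(\lambda_l\kappa_k-\kappa_l\lambda_k)+O(\delta^2)=O(\delta\omega).$$
By Lemma 2(iii), $\Phi_l(P^i_l)\ge\theta-4\rho$. Summing at most $m$ differences gives $\Phi_l(P^i_k)\ge\theta-O(\omega^2)$, with a constant independent of $K$.

Adding $w$ to a point changes $\Phi_l$ by
$$K\omega\bigl(\lambda_l\kappa(s^\circ)-\kappa_l\lambda(s^\circ)\bigr)+O(\delta^3).$$
Recall that $\kappa$ increases and $\lambda'=-f''$, and note that $|s_l-s^\circ|\ge\omega/4$. So for large $K$, this change is at least $c'K\omega^2$ when $l=1$ and at most $-c'K\omega^2$ when $l=m$. Here $c'>0$ does not depend on $K$. Use $l=1$ if $\nu>0$ and $l=m$ if $\nu<0$. As $\rho\le\omega^2$, (8) follows for large $K$.

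Since $P^i_1-P_m=O(\omega)$, we can also take $K$ so large that $w$ exceeds $P^i_1-P_m$ in both coordinates. We then choose a power of two $\delta=\Theta(q^{-2})$ such that $\omega\le\omega_0$, $qX\le1$ and $qH\le1$.

*The stored route.* Use (4), but increase $\tau$ by $qH$, so that $P_m=(x_m,qH)$. The head consists of the points $P^i_k-iw$, in lexicographic order of $(i,k)$. Both coordinates decrease along this list. The last point is $(x_m-qX,0)$, and $x_m-qX\ge1$. The tail encodes $\beta$.

*Selecting row $j$.* Insert a customer just before the junction, with service time $jH$. Give its incoming arc length $jX$ and its outgoing arc length $x_m-qX$. These lengths and that of the replaced arc satisfy the triangle inequality. The new head has $x_0=Z+jX$, and its points are
$$P^i_k+(j-i)w\quad(1\le i\le q,\ 1\le k\le m),\qquad\text{followed by }\ P_m-qw .$$
It is plain, by the choice of $Z$ and $a$. The points of row $j$ are unshifted, and (8) applies to all other points. Lemmas 1 and 2(iii) give
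$$\mathrm{OPT}=\theta+\rho\min_k(\alpha^j_k+\beta_k).$$
Here $\theta=O(1)$ depends on $j$ only through the term $(A+c)x_0$, and it can be approximated during preprocessing.

The route has $n=qm+2m+3=\Theta(q^2)$ customers, so $\rho=\Theta(n^{-3})$. Rounding has moved the minimum by at most $2/7$. For large $q$, a report with relative error $n^{-4}$ therefore reveals entry $j$ of the product. We then delete the inserted customer. After scaling as in §B.4, the data are integers bounded by $O(\delta^{-6})=O(n^6)$.

*Running time.* When a new vector arrives, we delete the $2m$ inner customers of the tail, merging consecutive arcs, and insert the new ones. Each rounded $e_k$ takes one of three values, which are precomputed. Every intermediate route is feasible, since it is obtained from a feasible route by removing deadlines, distance or service.

Each vector thus takes $O(q)$ operations, and all $q$ vectors take $\Theta(q^2)$ operations, at least $n$ in number. We run $O(\log q)$ independent copies of the structure and take median reports, so that all answers are correct with probability at least $2/3$.

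We may assume $\zeta<1/2$. After polynomial preprocessing, the total time is $O(q^{3-2\zeta})$ up to logarithmic factors. This contradicts the OMv conjecture. □

## References

A. Abboud, S. Akmal, R. Safier, and N. Wallheimer. Lower bounds for structured OMv, APSP, and triangle detection. arXiv:2611.39095, 2026.

J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

M.Sh. Birman and M.Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2(3):295–317, 1967.

J. Blauth, S. Held, D. Müller, N. Schlomberg, V. Traub, T. Tröbst, and J. Vygen. Vehicle routing with time-dependent travel times: Theory, practice, and benchmarks. *Discrete Optimization*, 53, 2024. arXiv:2205.00889.

J. Feigenbaum, S. Kannan, and J. Zhang. Computing diameter in the streaming and sliding-window models. *Algorithmica*, 41(1):25–41, 2005.

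A. Franceschetti, D. Honhon, T. Van Woensel, T. Bektaş, and G. Laporte. The time-dependent pollution-routing problem. *Transportation Research Part B*, 56:265–293, 2013.

A. Franceschetti, D. Honhon, G. Laporte, and T. Van Woensel. A shortest-path algorithm for the departure time and speed optimization problem. Report CIRRELT-2016-64, 2016. Journal version: *Transportation Science*, 52(4):756–768, 2018.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015. Full version: arXiv:1511.06773.

L.M. Hvattum, I. Norstad, K. Fagerholt, and G. Laporte. Analysis of an exact algorithm for the vessel speed optimization problem. *Networks*, 62(2):132–135, 2013.

T. Ibaraki, S. Imahori, K. Nonobe, K. Sobue, T. Uno, and M. Yagiura. An iterated local search algorithm for the vehicle routing problem with convex time penalty functions. *Discrete Applied Mathematics*, 156(11):2050–2069, 2008.

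B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.

V. Kolmogorov, T. Pock, and M. Rolinek. Total variation on a tree. *SIAM Journal on Imaging Sciences*, 9(2):605–636, 2016.

R. Kramer, N. Maculan, A. Subramanian, and T. Vidal. A speed and departure time optimization algorithm for the pollution-routing problem. *European Journal of Operational Research*, 247(3):782–787, 2015a.

R. Kramer, A. Subramanian, T. Vidal, and L.A.F. Cabral. A matheuristic approach for the pollution-routing problem. *European Journal of Operational Research*, 243(2):523–539, 2015b.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

F. Rascoussier, R. Billot, L. Fahed, and C. Solnon. KAYROS: An anytime and exact solver for the time-dependent vehicle routing problem with time windows. arXiv:2609.29597, 2026.

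A.A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.

M.W.P. Savelsbergh. The vehicle routing problem with time windows: Minimizing route duration. *ORSA Journal on Computing*, 4(2):146–154, 1992.

T. Vidal, T.G. Crainic, M. Gendreau, and C. Prins. Timing problems and algorithms: Time decisions for sequences of activities. *Networks*, 65(2):102–128, 2015.

T.R. Visser and R. Spliet. Efficient move evaluations for time-dependent vehicle routing problems. *Transportation Science*, 54(4):1091–1112, 2020.
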